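# The Price of Balanced Certificates: A Sharp Logarithmic Law for Ensembles of $\mathcal S$-Lipschitz Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers that are robust in different directions can be ensembled into one whose certificate is nearly a Euclidean ball. We ask how large this ball can be made on data that a single Lipschitz classifier certifies at radius 1. When the members' gradient sets are rotations of a convex body $\mathcal S$, the best guaranteed radius is the ratio of the mean longest chord of $\mathcal S$ to its mean width. This holds up to a dimensional constant for every body, and with asymptotic equality for flat bodies in every fixed dimension. For $N$ planar ellipses of aspect ratio $\kappa$, the radius is $(1+o(1))\log\min\{N,\kappa\}/\kappa$. The main step is a sharp logarithmic inequality for optimal transport along prescribed directions.

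## 1 Introduction

Lipschitz certificates lose nothing on separated data. If two classes are at distance 2, some 1-Lipschitz classifier certifies every data point at radius 1, and no classifier does better (von Luxburg & Bousquet, 2004; Yang et al., 2020; Béthune et al., 2022).

Petrov et al. (2023) replace the Lipschitz constant by a set $\mathcal S$ of admissible gradients. A thin $\mathcal S$ describes a *directional specialist*, which is far more robust in some directions than in others. They show that gradient sets add under ensembling, and observe that specialists can therefore be combined into a classifier with a directionally balanced certificate.

Their analysis takes the prediction gaps as given. However, the gradient sets also restrict which gaps the members can attain on a whole dataset at once. This leads to two questions:

i. *Can an ensemble of specialists certify separated data as well as a single Lipschitz classifier? If not, what radius can it guarantee, and which data are the hardest?*

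ii. *Can specialists together guarantee a larger gap than each does alone? If so, by how much, and how many are needed?*

We formalise these questions in Section 3 and answer them in Section 4:

i. Balanced certificates have a price. The guaranteed radius is governed by the *mean longest chord* of $\mathcal S$ divided by its *mean width*. For flat gradient sets this ratio is asymptotically exact, and data on alternating parallel hyperplanes are asymptotically the hardest.

ii. In the worst case, two symmetric specialists gain nothing in gap. Many specialists gain an *unbounded, logarithmic factor*, however large or intricate the dataset. We find its leading constant in every dimension and, in the plane, its dependence on the number of members.

## 2 Related work

**Certified Classifiers and Ensembles.** The expressiveness of single Lipschitz classifiers is established in the works above and by Leino et al. (2021). The duality between margins and transport is due to von Luxburg & Bousquet (2004); see also Béthune et al. (2022). Eiras et al. (2022) construct anisotropic certificates, and Zhang et al. (2019) and Horváth et al. (2022) certify ensembles. For ellipses of aspect ratio $\kappa$, these results place our radius only between order $1/\kappa$ and $1$.

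**Sliced Transport and Tomography.** Carlier et al. (2025), Niles-Weed & Shkrob (2026) and Zighem (2026) compare Wasserstein distances with their averages over projections. Those bounds deteriorate as the support grows, whereas ours must be uniform in the support. Our hard datasets are the classical cube-shaped switching components of discrete tomography. Earlier work bounds the cardinality of sets with equal X-rays (Matoušek et al., 2008; Alpers & Larman, 2015) and the frequencies of functions on a disc with vanishing X-rays (Logan, 1975). We bound how far the matched points must lie from each other.

**Logarithmic $L^1$ Inequalities.** Our inequality is in the spirit of Littlewood's problem (Konyagin, 1981; McGehee et al., 1981). Its proof borrows three ideas. We make the direction complex, as Novikov (2002) does. We apply Green's formula to a subharmonic function, as in the Hardy–Stein identity and the Riesz–Zygmund $L\log L$ theorems (Zygmund, 1959). Finally, we treat separately the scales at which an $L^1$ norm barely grows, as do Ayoush et al. (2021).

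## 3 Margins of $\mathcal S$-Lipschitz Ensembles

Throughout, $d\ge2$, $|\cdot|$ is the Euclidean norm, and gradient sets are convex bodies in $\mathbb R^d$. Expectations over directions are uniform. Appendix A lists the symbols and Appendix B contains all proofs.

### 3.1 Designs and Their Certified Radius

Let $\rho_{\mathcal S}(\delta)=\max_{c\in\mathcal S}c\cdot\delta$. A function $h$ is *$\mathcal S$-Lipschitz* if $h(x)-h(x')\le\rho_{\mathcal S}(x-x')$ for all $x,x'$. We identify a binary classifier with the difference of its two class scores.

**Definition 1 (Design).** A *design* $\mathcal D$ consists of gradient sets $\mathcal S^1,\dots,\mathcal S^N$ and weights $\alpha_j\ge0$ summing to 1. An *ensemble* of this design is a function $g=\sum_j\alpha_jh^j$ in which each $h^j$ is $\mathcal S^j$-Lipschitz.

Such a $g$ is $\bar{\mathcal S}$-Lipschitz for the Minkowski sum $\bar{\mathcal S}=\bigoplus_j\alpha_j\mathcal S^j$. Where $\pm g(x)>0$, its certificate is $\{\delta:\rho_{\bar{\mathcal S}}(\mp\delta)\le|g(x)|\}$ (Petrov et al., 2023). The largest ball about the origin in this set has radius $|g(x)|/|\bar{\mathcal S}|$, where $|\bar{\mathcal S}|=\max_{c\in\bar{\mathcal S}}|c|$.

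**Definition 2 (Margin and radius).** A *dataset* $X$ is a pair of finite nonempty sets $X_+,X_-\subset\mathbb R^d$ at distance at least 2. Taking the supremum over ensembles of design $\mathcal D$, set
$$\operatorname{mar}(\mathcal D,X)=\sup_g\min\Big\{\min_{X_+}g,\ \min_{X_-}(-g)\Big\},\qquad R(\mathcal D,X)=\frac{\operatorname{mar}(\mathcal D,X)}{|\bar{\mathcal S}|}.$$

The benchmark is radius 1. It is attained by the 1-Lipschitz function
$$\varphi_0(x)=\max\{-1,\,1-\operatorname{dist}(x,X_+)\}.$$

Let $W_{\mathcal S}(\mu,\nu)$ be the minimum of $\mathbb E\rho_{\mathcal S}(x-x')$ over couplings of $x\sim\mu$ and $x'\sim\nu$.

**Proposition 1 (Duality).** With $\mu$ and $\nu$ ranging over probability measures on $X_+$ and $X_-$,
$$\operatorname{mar}(\mathcal D,X)=\tfrac12\min_{\mu,\nu}\sum_j\alpha_jW_{\mathcal S^j}(\mu,\nu).$$

Each member faces its own cheapest coupling, while a single $\bar{\mathcal S}$-Lipschitz classifier faces one coupling for the summed cost. This is the source of the loss.

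### 3.2 Parity Data Limit Every Design

Write $w_{\mathcal S}(\delta)=\rho_{\mathcal S}(\delta)+\rho_{\mathcal S}(-\delta)$. For a unit vector $\xi$, $w_{\mathcal S}(\xi)$ is the *width* of $\mathcal S$ in direction $\xi$. Let $\ell_{\mathcal S}(\xi)$ be the length of the *longest chord* parallel to $\xi$. The *thickness* $b(\mathcal S)$ is the smallest width.

**Proposition 2 (Parity data).** For $n\ge2$ vectors $\delta_1,\dots,\delta_n$, let
$$X_\pm=\Big\{\sum_ks_k\delta_k:\ s\in\{-1,1\}^n,\ \prod_ks_k=\pm1\Big\}.$$
This is a dataset if some unit $\xi$ has $\delta_k\cdot\xi=1$ for all $k$, or if $n=2$ and $|\delta_1|=|\delta_2|=1$. In both cases,
$$\operatorname{mar}(\mathcal D,X)\le\tfrac12\sum_j\alpha_j\min_kw_{\mathcal S^j}(\delta_k).$$
Consequently,
$$\inf_X\operatorname{mar}(\mathcal D,X)\le\tfrac12\min_{|\xi|=1}\sum_j\alpha_j\ell_{\mathcal S^j}(\xi).\tag{1}$$

**Two specialists cannot help each other.** In the worst case, the best they can do is to both use a multiple of $\varphi_0$.

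**Proposition 3.** If $N=2$ and $\mathcal S^j=-\mathcal S^j$ for both $j$, then
$$\inf_X\operatorname{mar}(\mathcal D,X)=\tfrac12\big(\alpha_1b(\mathcal S^1)+\alpha_2b(\mathcal S^2)\big).$$

**Example 1.** Let $\mathcal E_\kappa$ be the centred planar ellipse with semi-axes $1$ and $1/\kappa$. One such member guarantees radius $1/\kappa$. Two at right angles, with equal weights, guarantee exactly $\sqrt{2/(1+\kappa^2)}$. Their certificate is round to within a factor $\sqrt2$, but on four XOR points it is very small.

## 4 Ensembles of Many Specialists

### 4.1 Transport Cannot Be Cheap in All Directions

By Proposition 1, a small margin requires the two classes to be cheaply coupled along the thin direction of almost every member. For a unit vector $u$, let $W_{u,\kappa}$ be the transport distance with cost
$$c_{u,\kappa}(\delta)=|\delta\cdot u|+\kappa\,|\delta-(\delta\cdot u)u|.$$
Set
$$\gamma_d=\frac{2\,\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)},$$
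so that $\gamma_2=2/\pi$ and $\gamma_3=1$.

**Theorem 1 (Logarithmic transport inequality).** For all finitely supported probability measures $\mu,\nu$ on $\mathbb R^d$,
$$\mathbb E_uW_{u,\kappa}(\mu,\nu)\ge(\gamma_d-o(1))\,\log\kappa\cdot\operatorname{dist}(\operatorname{supp}\mu,\operatorname{supp}\nu)$$
as $\kappa\to\infty$. The $o(1)$ depends only on $d$ and $\kappa$. The constant $\gamma_d$ is optimal.

The logarithm does not come from individual points: a point of one class may have nearby points of the other in every direction. It comes from having to couple all the mass at once.

### 4.2 Radius Governed by Chords and Widths

Consider all designs, of any size, whose gradient sets are rotations of one body $\mathcal S$. The design may be chosen before or after seeing the data, which gives
$$R(\mathcal S)=\sup_{\mathcal D}\inf_XR(\mathcal D,X),\qquad R^{\rm ad}(\mathcal S)=\inf_X\sup_{\mathcal D}R(\mathcal D,X).$$
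The *flatness* $\kappa(\mathcal S)$ is the largest diameter of a $(d-1)$-dimensional ball in $\mathcal S$, divided by $b(\mathcal S)$.

**Theorem 2 (The price of balancing).** Let $\Theta(\mathcal S)=\mathbb E\ell_{\mathcal S}/\mathbb Ew_{\mathcal S}$.

i. There is $c_d>0$ such that every convex body $\mathcal S\subset\mathbb R^d$, symmetric or not, satisfies
$$c_d\,\Theta(\mathcal S)\le R(\mathcal S)\le R^{\rm ad}(\mathcal S)\le\Theta(\mathcal S).$$

ii. For fixed $d$, uniformly as $\kappa(\mathcal S)\to\infty$,
$$R(\mathcal S)=(1-o(1))\,\Theta(\mathcal S)=(\gamma_d+o(1))\,\frac{b(\mathcal S)\log\kappa(\mathcal S)}{\mathbb Ew_{\mathcal S}}.$$

**Many specialists do help each other.** A symmetric member alone guarantees margin $b/2$. The ensemble multiplies this by $(\gamma_d+o(1))\log\kappa$. Tuning the orientations and weights to the data does not change the leading term in the worst case.

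**The gain needs exactly one thin direction.** The proof shows that $R(\mathcal S)$ has order $b\log(2+\kappa)/\operatorname{diam}\mathcal S$, with constants depending on $d$. A body that is comparably thin in two orthogonal directions has bounded flatness, so its gain is bounded.

### 4.3 The Number of Members

Define $R_N$ like $R$, but with designs restricted to $N$ members.

**Theorem 3.** As $\min\{N,\kappa\}\to\infty$,
$$R_N(\mathcal E_\kappa)=(1+o(1))\,\frac{\log\min\{N,\kappa\}}{\kappa}.$$
Equal weights and equally spaced orientations attain this value asymptotically.

The same argument gives a statement about point sets with equal X-rays.

**Corollary 1.** Let finite red and blue sets in the plane be at distance at least 1. Suppose that, for each of $N$ equally spaced line directions, they have a red–blue perfect matching whose edges are all parallel to that direction. Then the mean edge length over these matchings is at least $(2/\pi-o(1))\log N$, and $2/\pi$ is optimal.

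**Summary.** Widths determine an ensemble's sensitivity, while chords determine its worst-case margin (Theorem 2). Two symmetric members attain only the margin given by their thickness (Proposition 3). For planar ellipses, the full gain takes $\kappa^{1-o(1)}$ members (Theorem 3).

## 5 Discussion

**More classes cost nothing in the uniform mode.** Suppose each of the $K$ class scores of member $j$ is $\mathcal S^j$-Lipschitz. The certified radius is then the gap divided by $\operatorname{diam}\bar{\mathcal S}\le2|\bar{\mathcal S}|$. One-against-the-rest scores give a gap of at least twice the worst-case binary margin. Conversely, each member's class differences are $(\mathcal S^j\oplus-\mathcal S^j)$-Lipschitz, and $\Theta(\mathcal S\oplus-\mathcal S)=\Theta(\mathcal S)$. Hence Theorem 2 holds in this mode for every $K\ge2$.

**The loss concerns certificates.** Members that are small multiples of $\varphi_0$ give an ensemble that is truly robust up to radius 1. Our upper bounds limit what can be certified from the prescribed gradient sets.

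**Limitations of the analysis.** The lower bounds allow arbitrary $\mathcal S$-Lipschitz members, which a given architecture may not represent. The dimension is fixed and the $o(1)$ is not quantified. We do not know whether $c_d$ can be taken independent of $d$.

## 6 Conclusion

We determined the radius that an ensemble of rotated specialists can guarantee on separated data, up to a dimensional constant in general and asymptotically for flat gradient sets. Balancing the certificate does not restore the expressiveness of an isotropic classifier. A sufficiently large ensemble of flat specialists always recovers a logarithmic factor, and data on alternating hyperplanes show that it cannot guarantee more.

## A List of symbols

| Symbol | Meaning |
|---|---|
| $\mathcal D,\ \bar{\mathcal S}$ | A design and the gradient set of its ensembles |
| $\rho_{\mathcal S},\ w_{\mathcal S},\ \ell_{\mathcal S}$ | Support function, width, longest chord |
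| $b,\ \kappa,\ \Theta$ | Thickness, flatness, mean longest chord over mean width |
| $W_{\mathcal S},\ W_{u,\kappa}$ | Optimal transport costs for $\rho_{\mathcal S}$ and $c_{u,\kappa}$ |
| $L$ | $\log\kappa$ |
| $\lVert\cdot\rVert$ | $L^1(dx)$ norm, or total variation of a measure |
| $P_y(v)$ | The Poisson kernel $y/(\pi(v^2+y^2))$ |

## B Deferred Proofs

Section B.1 proves Propositions 1–3. Sections B.2 and B.3 prove a band-limited form of Theorem 1, and B.4 removes the band limit. Section B.5 deduces the remaining results.

### B.1 Proofs for Section 3

*Proof of Proposition 1.* Constants can be added to $g$, so the margin equals $\frac12\sup_g\min_{\mu,\nu}\int g\,d(\mu-\nu)$. The minimax theorem exchanges the two operations, and the supremum then splits over the members.

The cost $\rho_{\mathcal S}(x-x')$ vanishes on the diagonal and satisfies the triangle inequality. Kantorovich–Rubinstein duality on the finite set $X_+\cup X_-$ therefore gives $\sup_h\int h\,d(\mu-\nu)=W_{\mathcal S}(\mu,\nu)$. An $\mathcal S$-Lipschitz function on this set extends to $\mathbb R^d$ by $x\mapsto\min_{x'}\{h(x')+\rho_{\mathcal S}(x-x')\}$. ∎

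*Proof of Proposition 2.* In the first case, points of opposite parity have values of $x\cdot\xi$ that differ by at least 2. In the second, they differ by $\pm2\delta_1$ or $\pm2\delta_2$.

Let $\mu,\nu$ be the laws of $\sum_ks_k\delta_k$ for uniform $s$ of each parity. Flipping $s_k$ couples them, and the displacements $\pm2\delta_k$ are equally likely because $n\ge2$. Hence $W_{\mathcal S}(\mu,\nu)\le w_{\mathcal S}(\delta_k)$, and Proposition 1 applies.

The functions $\ell_{\mathcal S}$ and $w_{\mathcal S}$ are the radial and support functions of $\mathcal S\oplus-\mathcal S$. Thus
$$\ell_{\mathcal S}(\xi)=\min\{w_{\mathcal S}(\delta):\delta\cdot\xi=1\}.\tag{2}$$
Including a minimiser for each member among the $\delta_k$ gives (1). ∎

*Proof of Proposition 3.* For the upper bound, apply Proposition 2 with $\delta_j$ a unit direction of smallest width of $\mathcal S^j$. For the lower bound, $\mathcal S^j$ contains the centred ball of radius $b(\mathcal S^j)/2$, so $h^j=\frac12b(\mathcal S^j)\varphi_0$ is admissible. ∎

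### B.2 Band-limited functions

Write $x=(t,s,x'')\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$, with frequencies $(\omega,\eta,\zeta)$. The *spectrum* of a function is the support of its Fourier transform. Fix $\Lambda\ge1$ and put
$$a=-\omega/\eta,\qquad \Omega_\Lambda=\{\Lambda^{-1}\le|\eta|\le\Lambda,\ |a|\le\Lambda,\ |\zeta|\le\Lambda\}.$$
Let $\mathcal X$ be the space of real $L^1$ functions with spectrum in $\Omega_\Lambda$. Functions of $a$ act as Fourier multipliers, and real ones preserve real functions because $a$ is even. Note that
$$\partial_t+v\partial_s=(v-a)\partial_s.$$
Constants $C$ may depend on $d$, $\Lambda$ and fixed cutoffs.

For $h\in\mathcal X$ and $z=v+iy$ with $y>0$, define
$$Z=(z-a)^{-1}h=H-iM,\qquad G=y\,\partial_zZ,\qquad \tau(y)=\int_{\mathbb R}\|M(v+iy)\|\,dv,$$
where $H$ and $M$ are real. For each $x$, $Z$ is holomorphic in $z$, so $|G|=y|\nabla_zH|=y|\nabla_zM|$. With $r=(a-v)/y$ we have
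$$M=y^{-1}p(r)h,\qquad G=\beta(r)M,\qquad p(r)=\frac1{1+r^2},\qquad\beta(r)=-\frac{r+i}{r-i}.$$
Since $M=\pi P_y(v-a)h$, the Poisson semigroup property shows that $\tau$ is nonincreasing. Also $\int M\,dv=\pi h$, so $\tau\ge\pi\|h\|$.

**Aux. Lemma 1.** The following hold uniformly in $v\in\mathbb R$ and $y>0$.

i. The multipliers $(r\pm i)^{-1}$ have norm at most $C$ on $L^1$ functions with spectrum in $\Omega_\Lambda$.

ii. If $k$ is supported in an interval of length 2, then $k(r)$ has norm at most $C\|k\|_{C^2}$ on these functions.

iii. For $h\in\mathcal X$, $\int_{\mathbb R}\|y^{-1}k(r)h\|\,dv\le C\|k\|_{W^{3,1}}\,\tau(y)$.

*Proof.* The linear change of frequency
$$\omega\mapsto-(\omega+v\eta)/y\tag{3}$$
preserves multiplier norms and turns $r$ into $\omega/\eta$. Multiply the symbol by a fixed smooth cutoff in $\eta$, supported away from 0 and equal to 1 for $\Lambda^{-1}\le|\eta|\le\Lambda$.

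For (i), the inverse transform in $\omega$ is, up to a constant, the cutoff times $|\eta|e^{-|\eta t|}$ on a half-line determined by the sign of $\eta$. Its $H^1(d\eta)$ norm is at most $Ce^{-|t|/C}$. Hence the kernel is integrable in $(t,s)$.

For (ii), shift $v$ to centre the interval. The symbol then has $H^2(\mathbb R^2)$ norm at most $C\|k\|_{C^2}$, which bounds the $L^1$ norm of its kernel.

For (iii), write $k=\sum_{l\in\mathbb Z}k_l$, with $k_l$ supported in $[l-1,l+1]$ and $\sum_l\|k_l\|_{C^2}\le C\|k\|_{W^{3,1}}$. Apply (ii) to
$$y^{-1}k_l(r)h=k_l(r)\big(1+(r-l)^2\big)M(v+ly+iy),$$
then integrate in $v$ and sum over $l$. ∎

In particular, $\beta(r)^{\pm1}$ are bounded. Also, $k(a)$ is bounded by $C$ times the $C^2$ norm of $k$ on $[-\Lambda-\frac12,\Lambda+\frac12]$. Therefore
$$\|Z\|\le\frac Cy\|h\|,\qquad C^{-1}\|M\|\le\|G\|\le C\|M\|,\qquad\int_{|v|>\Lambda+1}\|M\|\,dv\le Cy\|h\|.\tag{4}$$

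**Aux. Lemma 2.** Let real $g_1,g_2\in L^1$ have spectra in fixed, disjoint, compact, origin-symmetric sets. Put $D=|g_1|+|g_2|-|g_1+g_2|$. Then
$$\big\|\min\{|g_1|,|g_2|\}\big\|^2\le C\,(\|g_1\|+\|g_2\|)\,\|D\|.$$
Here $C$ depends only on the two sets and is unchanged by linear changes of variables.

*Proof.* The spectrum of $q=g_1g_2$ avoids a fixed ball about 0. Take a Schwartz probability density $k$ with spectrum in that ball. Then $k*q=0$, so $k*|q|=2k*q_-$. Jensen's inequality and the decay of $k$ give
$$\int\sqrt{|q|}=\int k*\sqrt{|q|}\le\int\sqrt{2k*q_-}\le C\sum_Q\Big(\int_Qq_-\Big)^{1/2},$$
where $Q$ runs over the unit lattice cubes.

We have $q_-\le(|g_1|+|g_2|)D$. Also $\sum_Q\sup_Q|g_i|\le C\|g_i\|$, because $g_i$ equals its convolution with a fixed Schwartz function. Apply Cauchy–Schwarz and use $\min\{|g_1|,|g_2|\}\le\sqrt{|q|}$. Under a linear change of variables, both sides of the claim scale by the squared Jacobian. ∎

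The next lemma says that $|M|\le y|\nabla_zM|$ nearly holds at scales where $\tau$ barely changes. A single Poisson kernel satisfies this with equality.

**Aux. Lemma 3.** For every $\varepsilon>0$ there is $\lambda\in(0,1)$ such that, for all $h\in\mathcal X$ and $y>0$,
$$\int_{\mathbb R}\big\|(|M|-|G|)_+\big\|\,dv\le\varepsilon\,\tau(y)+\lambda^{-1}\big(\tau(\lambda y)-\tau(y)\big).$$

*Proof.* Normalise $\tau(y)=1$. The left side is at most 1, so we may assume $\tau(\lambda y)\le1+\lambda$. It suffices to bound the left side by $C\varepsilon$ for small $\lambda$. Write $\approx$ when the $L^1(dx\,dv)$ norm of a difference tends to 0 with $\lambda$, uniformly in $h$ and $y$.

Let $m(x,v')=\pi^{-1}M(x,v'+i\lambda y)$, and define
$$k[m](x,v)=\int y^{-1}k\Big(\frac{v'-v}y\Big)m(x,v')\,dv'.$$
This equals $y^{-1}(k*P_\lambda)(r)h$. By Aux. Lemma 1(iii), $k[m]\approx y^{-1}k(r)h$ for each fixed $k\in W^{3,1}$. In particular, $M\approx p[m]$ and $G\approx(\beta p)[m]$.

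The integral of $p[|m|]$ is $\tau(\lambda y)\le1+\lambda$. Since $p[|m|]\ge|p[m]|\approx|M|$, it follows that $p[|m|]\approx|p[m]|$. Let $\sigma(x,v)\in\{-1,1\}$ be the sign of $p[m]$. For $0\le k\le p$,
$$0\le k[|m|]-\sigma\,k[m]\le p[|m|]-|p[m]|\approx0.$$

Split $p=\sum_lp_l$ into smooth nonnegative pieces supported in $[(l-1)\varepsilon,(l+1)\varepsilon]$. Put $m_l=p_l[|m|]\ge0$ and $g_l=y^{-1}p_l(r)h$. Then $g_l\approx\sigma m_l$, and hence
$$|g_l|+|g_{l'}|-|g_l+g_{l'}|\approx0.$$
If $|l-l'|\ge3$, the change (3) puts the spectra of $g_l$ and $g_{l'}$ into disjoint compact symmetric sets that do not depend on $v$ or $y$. Aux. Lemma 2 and Cauchy–Schwarz in $v$ give $\min\{m_l,m_{l'}\}\approx0$.

The $m_l$ with $|l|>\varepsilon^{-2}$ have total integral at most $C\varepsilon$. At each $(x,v)$, let $l^*$ maximise $m_l$ among the finitely many other indices. Then $\sum_{|l-l^*|\ge3}m_l$ has integral at most $C\varepsilon$ for small $\lambda$. Since $\beta$ is unimodular and 2-Lipschitz,
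$$\big|(\beta p)[m]-\beta(l^*\varepsilon)\,p[m]\big|\le6\varepsilon\,p[|m|]+2\sum_{|l-l^*|\ge3}m_l.$$
Thus $|G|$ and $|M|$ differ by at most $C\varepsilon$ in $L^1(dx\,dv)$ for small $\lambda$. ∎

### B.3 The band-limited inequality

**Proposition 4.** Let $V=\Lambda+3$ and $L=\log\kappa$. Suppose that $h,F_v,E_v\in\mathcal X$ satisfy
$$h=(v-a)F_v+E_v\quad(|v|\le V),\qquad\int_{-V}^V\big(\|F_v\|+\kappa\|E_v\|\big)\,dv\le1.$$
Then, uniformly over such data as $\kappa\to\infty$:

i. $\|h\|\le C/L$.

ii. For each fixed smooth $\chi\ge0$ with compact support in $(-1,1)$,
$$2L\,|\chi(a)h|\le\int\chi(v)|F_v|\,dv+o_{L^1}(1).$$

The inequality in (ii) is pointwise in $x$, and $o_{L^1}(1)$ denotes a function of $x$ whose norm tends to 0.

*Proof.* Let $J=[-\Lambda-2,\Lambda+2]$. The hypothesis gives $\|h\|\le C$ and
$$Z=F_v-iy(z-a)^{-1}F_v+(z-a)^{-1}E_v.$$
By Aux. Lemma 1 and (4),
$$\int_J\|Z\|\,dv\le C\quad\text{and}\quad\tau(y)\le C\qquad\text{for }1/\kappa\le y\le1.\tag{5}$$

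*Step 1: Green's formula.* Let $\Psi\ge0$ be continuous and subharmonic in the upper half-plane. Let $\chi\ge0$ be smooth with support in $J$, and let $0<y_0\le1$. Apply Green's formula on $\{y>y_0\}$ with the test function $\chi(v)(y-y_0)\varrho(y)$, where $\varrho\ge0$ is smooth, equals 1 on $[0,1]$ and vanishes beyond 2. The test function has Laplacian $O(y)$, so
$$\int_{y_0}^1\!\int\chi\,(y-y_0)\,\Delta\Psi\,dv\,dy\le\int\chi\,\Psi(v+iy_0)\,dv+C\int_{y_0}^2\!\int_Jy\,\Psi\,dv\,dy.\tag{6}$$

Consider the convex function
$$U(H,M)=\frac12\int_0^\pi\frac{|H\sin\vartheta+M\cos\vartheta|}{\sin\vartheta+L^{-2}}\,d\vartheta\ \le\ \frac\pi2|H|+\log(1+L^2)\,|M|.$$
The Laplacian of the numerator in $(H,M)$ is $2\delta_0(H\sin\vartheta+M\cos\vartheta)$, with $\delta_0$ the Dirac mass. Its argument vanishes at an angle with $\sin\vartheta=|M|/|Z|$, where its $\vartheta$-derivative has modulus $|Z|$. Hence $\Delta U=1/(|M|+L^{-2}|Z|)$ away from the origin.

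Since $Z$ is holomorphic, applying (6) to $\Psi=U(H,M)$ gives, for every $x$,
$$\int_{y_0}^1\!\int\frac{\chi\,|G|^2}{|M|+L^{-2}|Z|}\,dv\,\Big(1-\frac{y_0}y\Big)\frac{dy}y\le\frac\pi2\int\chi\,|H(v+iy_0)|\,dv+\mathrm{err}.\tag{7}$$
By (4) and $\tau\ge\pi\|h\|$, the error satisfies $\|\mathrm{err}\|\le C\tau(y_0)\log L$.

*Step 2: proof of (i).* Put $T(n)=\int_0^n\tau(e^{-n'})\,dn'$ and $y_0=e^{-n}$, where $0\le n\le L$. Take $\chi=1$ on $[-\Lambda-1,\Lambda+1]$. Choose $c\in(0,1]$ with $\|G\|\ge c\|M\|$, and use $|G|^2/w\ge2c|G|-c^2w$ for $w>0$.

By (4) and (5), the inner integral of (7), integrated over $x$, is at least $c^2\tau(y)-Cy-CL^{-2}$. Moreover, $\int_{y_0}^1\tau(y)\,y_0y^{-2}\,dy\le\tau(y_0)=T'(n)$. Therefore
$$T(n)\le C_0+C_0\,T'(n)\log L\qquad(0\le n\le L).$$

Let $n_1=L-\sqrt L$. If $T(n_1)>C_0+1$, this differential inequality gives $T(L)\ge\exp\big(\sqrt L/(C_0\log L)\big)$. For large $L$, that contradicts the bound $T(L)\le CL$ from (5). So $T(n_1)\le C$, and $\tau\ge\pi\|h\|$ proves (i). Monotonicity also gives
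$$\tau(e^{-n})\le\frac C{n_1-n}\qquad(0\le n<n_1).\tag{8}$$

*Step 3: the sharp constant for $H$.* From now on $\chi$ is as in (ii). Let $y_0=e^{-n}$ with $n\in\mathcal N=[L-3\sqrt L,\,L-2\sqrt L]$. By (8), the error in (7) is $o_{L^1}(1)$. Integrating Aux. Lemma 3 gives
$$\int_{y_0}^1\!\int\big\|(|M|-|G|)_+\big\|\,dv\,\frac{dy}y\le\varepsilon T(n)+\lambda^{-1}\log(1/\lambda)\,\tau(\lambda y_0)\le C\varepsilon+o(1).$$
As $\varepsilon$ is arbitrary, the left side is $o(1)$.

In (7), now use the two inequalities
$$\frac{|G|^2}{|M|+L^{-2}|Z|}\ge|M|-2(|M|-|G|)_+-L^{-2}|Z|,\qquad\int\chi|M|\,dv\ge\pi\,|(\chi*P_y)(a)h|.$$
Replacing $\chi*P_y$ by $\chi$ costs at most $C\sqrt y\,\|h\|$ in norm. The weight $(1-y_0/y)\,dy/y$ has mass $L-O(\sqrt L)$. Together with (i) and (5), this yields, uniformly for $n\in\mathcal N$,
$$2L\,|\chi(a)h|\le\int\chi\,|H(v+iy_0)|\,dv+o_{L^1}(1).\tag{9}$$

*Step 4: comparing $H$ with $F$.* Let $\mathcal L(z)=\log\frac{V+z}{V-z}$, so that $\int_{-V}^V\frac{dv'}{z-v'}=\mathcal L(z)-i\pi$. The hypothesis implies
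$$\frac{F_{v'}}{z-v'}=(z-a)^{-1}\Big(F_{v'}+\frac{h-E_{v'}}{z-v'}\Big).$$
Define $h^*=\pi^{-1}\big(\int_{-V}^VF_{v'}\,dv'+\mathcal L(a)h\big)\in\mathcal X$, which has $\|h^*\|\le C$. Integrating in $v'$ gives
$$\int_{-V}^V\frac{F_{v'}\,dv'}{z-v'}=\pi(z-a)^{-1}(h^*-ih)+\frac{\mathcal L(z)-\mathcal L(a)}{z-a}\,h-(z-a)^{-1}\!\int_{-V}^V\frac{E_{v'}\,dv'}{z-v'}.$$

Let $M^*,G^*,\tau^*$ be the objects built from $h^*$. Taking $-\pi^{-1}\operatorname{Im}$ gives
$$\int_{-V}^VP_y(v-v')F_{v'}\,dv'=H+M^*+\mathrm{rem}.\tag{10}$$
For $e^{-n_1}\le y\le1$, the remainder satisfies
$$\int_J\|\mathrm{rem}\|\,dv\le C\|h\|+\frac{CL}{\kappa y}=o(1).$$
In particular, (4), (5) and (10) give $\tau^*(y)\le C$ in this range.

*Step 5: $M^*$ cannot cancel $H$.* Let $\Psi=(H^2+M^{*2})^{1/2}$, which is subharmonic in $z$. Put
$$\Xi=\frac{y\,|H\nabla_zM^*-M^*\nabla_zH|}{\Psi},$$
with $\Xi=0$ where $\Psi=0$. Where $\Psi>0$, direct differentiation gives $y^2\Delta\Psi=\Xi^2/\Psi$.

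Apply (6) with lower limit $e^{-n_1}$ and integrate over $x$. The right side is at most $C$. Writing $y=e^{-n}$, we get
$$\int_{\mathcal N}\iint\chi\,\frac{\Xi^2}{\Psi}\,dx\,dv\,dn\le C.$$
Since $\iint\chi\Psi\,dx\,dv\le C$, Cauchy–Schwarz shows that the average of $\iint\chi\,\Xi\,dx\,dv$ over $\mathcal N$ is $O(L^{-1/4})$.

Pointwise,
$$\frac{\min\{|H|,|M^*|\}}{\sqrt2}\le\frac{|H||M^*|}\Psi\le\Xi+|G|+(|M^*|-|G^*|)_+.$$
Integrate against $\chi\,dx\,dv$ and average over $\mathcal N$. The first term tends to 0, as just shown. The second does so by (4) and (8). By Aux. Lemma 3 for $h^*$, the third is at most $C\varepsilon+C\lambda^{-1}\log(1/\lambda)/\sqrt L$ for every $\varepsilon$, so it also tends to 0.

Hence some $n\in\mathcal N$ has $\iint\chi\min\{|H|,|M^*|\}\,dx\,dv=o(1)$. At $y_0=e^{-n}$, use $|H|\le|H+M^*|+\min\{|H|,|M^*|\}$ and (10) to obtain
$$\int\chi\,|H(v+iy_0)|\,dv\le\int_{-V}^V(\chi*P_{y_0})(v)\,|F_v|\,dv+o_{L^1}(1).$$
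Finally, $\chi*P_{y_0}\to\chi$ uniformly, so (9) proves (ii). ∎

### B.4 Proof of Theorem 1

If the supports meet, there is nothing to prove. Otherwise, rescale so that they are at distance 2, and let $f=\mu-\nu$.

For each direction $u$, take an optimal coupling for $W_{u,\kappa}$. It can be chosen measurably, and independently of the sign of $u$, among the finitely many extreme couplings. Join each coupled pair by a segment parallel to $u$ followed by one orthogonal to $u$. Integration along these paths gives a signed measure $A_u$ and a vector measure $B_u$ with $\|A_u\|+\kappa\|B_u\|\le W_{u,\kappa}(\mu,\nu)$ and
$$\langle f,\psi\rangle=\int\partial_u\psi\,dA_u+\int\nabla\psi\cdot dB_u\qquad\text{for all smooth }\psi.\tag{11}$$

Fix a two-dimensional subspace $\Pi$. For $u\in\Pi$, let $u^\perp\in\Pi$ be a unit vector orthogonal to $u$. Put $\mathcal W_\Pi=\mathbb E_{u\in\Pi}(\|A_u\|+\kappa\|B_u\|)$. We claim that
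$$\frac2\pi L\,\langle f,\varphi\rangle\le\mathbb E_{u\in\Pi}\int|\partial_{u^\perp}\varphi|\,d|A_u|+o(1)\,\mathcal W_\Pi\tag{12}$$
for every bounded real $\varphi$ with compact spectrum. The $o(1)$ depends only on $d$, $\kappa$, and bounds on $\|\varphi\|_\infty$ and on the spectrum.

Steps 1–3 prove this using only (11), so we may normalise $\mathcal W_\Pi=1$ there.

*Step 1: spectrum in some $\Omega_{\Lambda_0}$.* Take orthonormal coordinates $(t,s)$ on $\Pi$ and set $\Lambda=2\Lambda_0$. For $u=(1,v)/\sqrt{1+v^2}$, put $\tilde A_v=A_u/\sqrt{1+v^2}$. For a real Schwartz function $\psi$ with spectrum in $\Omega_\Lambda$, define
$$h^\psi(x)=\int\psi(x'-x)\,df(x'),\qquad F^\psi_v(x)=\int\partial_s\psi(x'-x)\,d\tilde A_v(x'),$$
$$E_v^\psi(x)=\int\nabla\psi(x'-x)\cdot dB_u(x').$$
By (11), these functions satisfy the hypothesis of Proposition 4 after division by $C\|\nabla\psi\|$.

Let $\theta$ be a Schwartz probability density whose spectrum is so small that all the functions $\psi_x=\theta\cdot\varphi(x+\cdot)$ have spectrum in $\Omega_\Lambda$. By dilating $\theta$, arrange also that $\|\varphi\|_\infty\|\partial_s\theta\|\le\varepsilon$. Since $\int\psi_x(x'-x)\,dx=\varphi(x')$,
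$$\int\big(\chi(a)h^{\psi_x}\big)(x)\,dx=\langle f,\chi(a)\varphi\rangle,\qquad\int|F_v^{\psi_x}(x)|\,dx\le\int(|\partial_s\varphi|+\varepsilon)\,d|\tilde A_v|.\tag{13}$$

To apply Proposition 4(ii), we replace the $\psi_x$ by finitely many functions. By Bernstein's inequality, the $\psi_x$, over all $x$ and all admissible $\varphi$, form a bounded and hence precompact subset of Schwartz space. So for every $\varepsilon'>0$ there are finitely many $\psi^i$ in this set, and a measurable choice $i(x)$, such that
$$|\chi(a)(\psi_x-\psi^{i(x)})|+|\partial_s(\psi_x-\psi^{i(x)})|\le\varepsilon'(1+|\cdot|)^{-d-1}.$$

Let $k$ be a real even Schwartz function with $\hat k=1$ on $\Omega_\Lambda$ and spectrum in $\Omega_{2\Lambda}$. Replacing $f$ by $k*f$ does not change $h^\psi$. Proposition 4(i), with $2\Lambda$ in place of $\Lambda$, gives $\|k*f\|\le C/L$. Thus replacing $\psi_x$ by $\psi^{i(x)}$ changes $L\,(\chi(a)h^{\psi_x})(x)$ and $\int\chi|F_v^{\psi_x}(x)|\,dv$ by at most $C\varepsilon'$ in $L^1(dx)$.

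Apply Proposition 4(ii) to each $\psi^i$ and integrate over $\{x:i(x)=i\}$. Let $\kappa\to\infty$, then $\varepsilon'\to0$, then $\varepsilon\to0$. By (13),
$$2L\,\langle f,\chi(a)\varphi\rangle\le\int\chi(v)\int|\partial_s\varphi|\,d|\tilde A_v|\,dv+o(1).\tag{14}$$

*Step 2: spectrum in a fixed compact set disjoint from $\Pi^\perp$.* Take a smooth partition of unity $(\chi_i)$ on the lines of $\Pi$, subordinate to arcs of length $\varepsilon$. Let $\chi_i$ also act as a multiplier, by evaluating it at the line of $\Pi$ orthogonal to the frequency. These multipliers sum to the identity on $\varphi$.

For each arc, choose coordinates with the $t$-axis at its centre. The multiplier is then $\chi_i(a)$. On the part of the spectrum where it is nonzero, $|\eta|$ is bounded below.

Subtract from $\varphi$ its convolution in $s$ with a wide dilate of a real Schwartz kernel whose transform is compactly supported and equals 1 near 0. For a sufficiently wide dilate, this leaves $\chi_i(a)\varphi$ unchanged, changes $\partial_s\varphi$ by at most $\varepsilon$, and puts the spectrum in some $\Omega_{\Lambda_0}$. So (14) applies.

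The uniform measure on lines is $dv/(\pi(1+v^2))$. On the arc, $v=O(\varepsilon)$ and $|\partial_s\varphi|\le|\partial_{u^\perp}\varphi|+O(\varepsilon)$. Dividing (14) by $\pi$ gives
$$\frac2\pi L\,\langle f,\chi_i(a)\varphi\rangle\le\mathbb E_{u\in\Pi}\Big[\chi_i(u)\int\big(|\partial_{u^\perp}\varphi|+O(\varepsilon)\big)\,d|A_u|\Big]+o(1).$$
Summing over $i$ proves (12) in this case, since $\varepsilon$ is arbitrary.

*Step 3: low frequencies.* Take a real Schwartz kernel on $\Pi$ whose transform equals 1 on the unit disc and vanishes outside the disc of radius 2. Let $\varphi^{(k)}$ be the convolution of $\varphi$ along $\Pi$ with this kernel at spatial scale $2^k$. Derivatives of $\varphi^{(k)}$ along $\Pi$ are $O(2^{-k})$. For fixed $k_0$, Step 2 applies to $\varphi-\varphi^{(k_0)}$.

Suppose $2^k\le\sqrt\kappa$. Shrink $\Pi$ by the factor $2^{-k}$, leaving $\Pi^\perp$ fixed. In the transformed identity (11), $\|A_u\|$ is multiplied by $2^{-k}$ and $\|B_u\|$ does not increase. The function $\varphi^{(k)}-\varphi^{(k+1)}$ now has spectrum in a compact set that is disjoint from $\Pi^\perp$ and independent of $k$. Step 2, with $\sqrt\kappa$ in place of $\kappa$, gives
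$$L\,\langle f,\varphi^{(k)}-\varphi^{(k+1)}\rangle\le C\,\mathbb E_{u\in\Pi}\big(2^{-k}\|A_u\|+\sqrt\kappa\,\|B_u\|\big)\le C2^{-k}.$$

For the first $k$ with $2^k>\sqrt\kappa$, (11) directly gives $\langle f,\varphi^{(k)}\rangle\le C\kappa^{-1/2}$. Summing over $k\ge k_0$ proves (12) with an additional error $C2^{-k_0}$, and $k_0$ is arbitrary.

*Step 4: averaging over planes.* Take $\varphi_0$ from Section 3.1, with $X_+=\operatorname{supp}\mu$. Let $\varphi$ be its convolution with a narrow Schwartz probability density of compact spectrum. Then $|\varphi|\le1$, $|\nabla\varphi|\le1$ and $\langle f,\varphi\rangle\ge2-\varepsilon$, with a spectral bound depending only on $\varepsilon$ and $d$.

Average (12) over a uniformly random $\Pi$. Given $u$, the measure $A_u$ does not depend on $\Pi$, while $\pm u^\perp$ is uniform on the unit sphere orthogonal to $u$. A coordinate on $S^{d-2}$ has mean absolute value $2/(\pi\gamma_d)$. Hence
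$$\frac2\pi L\,(2-\varepsilon)\le\Big(\frac2{\pi\gamma_d}+o(1)\Big)\,\mathbb E_uW_{u,\kappa}(\mu,\nu).$$
This proves the inequality. Optimality of $\gamma_d$ is shown at the end of the next proof. ∎

### B.5 Remaining proofs

*Proof of Theorem 2.* Write $b=b(\mathcal S)$ and $\kappa=\kappa(\mathcal S)$. The inequality $R\le R^{\rm ad}$ is immediate.

*Upper bound.* The minimisers in (2), over all unit $\xi$ and all rotations of $\mathcal S$, lie in a bounded set. For fixed $\xi$, let the $\delta_k$ form a fine net of the part of this set in $\{\delta\cdot\xi=1\}$. On the resulting parity dataset, every design has margin at most $\frac12\sum_j\alpha_j\ell_{\mathcal S^j}(\xi)+\varepsilon$.

Take a union of far-apart translates of these datasets, one for each $\xi$ in a fine net of the sphere. By uniform continuity of $\ell_{\mathcal S}$, every design has margin at most
$$\tfrac12\min_\xi\sum_j\alpha_j\ell_{\mathcal S^j}(\xi)+2\varepsilon\le\tfrac12\mathbb E\ell_{\mathcal S}+2\varepsilon$$
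on this union. Also $|\bar{\mathcal S}|\ge\mathbb E\rho_{\bar{\mathcal S}}=\frac12\mathbb Ew_{\mathcal S}$. Therefore $R^{\rm ad}\le\Theta$.

*The mean longest chord.* By John's theorem, $\mathcal S$ contains an ellipsoid whose $d$-fold dilate about its centre contains $\mathcal S$. Its semi-axes $a_1\le a_2\le\dots$ satisfy $a_1\ge b/(2d)$ and $a_2\le\kappa b/2$.

Let $e_1$ be a unit direction of width $b$. The span of the first two axes contains a unit vector $e_2\perp e_1$, and its width is at most $d\kappa b$. Since $\ell_{\mathcal S}(\xi)\,|\xi\cdot e|\le w_{\mathcal S}(e)$ for every unit $e$,
$$\mathbb E\ell_{\mathcal S}\le b\,\mathbb E\min\Big\{\frac1{|\xi\cdot e_1|},\frac{d\kappa}{|\xi\cdot e_2|}\Big\}=b\,\big(\gamma_d\log(d\kappa)+O_d(1)\big).\tag{15}$$
To evaluate the expectation, use polar coordinates in the plane of $e_1,e_2$. The angular mean is $\frac2\pi\log(d\kappa)+O(1)$. The inverse length of the projection of $\xi$ has mean $\sqrt\pi\,\Gamma(d/2)/\Gamma((d-1)/2)=\pi\gamma_d/2$.

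*Lower bound.* Partition $SO(d)$ into small cells, and give a representative of each cell the Haar measure of that cell as its weight. Symmetrise under left multiplication by the diagonal sign matrices of determinant 1. The resulting design $(\alpha_j,U_j\mathcal S)$ has $\sum_j\alpha_jU_j=0$. As the cells shrink, $|\bar{\mathcal S}|\to\frac12\mathbb Ew_{\mathcal S}$.

The body $\mathcal S$ contains a $(d-1)$-ball $D$ of diameter $\kappa b$, with unit normal $e$. It also contains a segment $I$ of length $b$ parallel to $e$, because $\mathcal S\oplus-\mathcal S$ contains the centred ball of radius $b$. Hence it contains the cylinder $(1-\varepsilon)I\oplus\varepsilon D$. If $c$ is the centre of this cylinder, then
$$\rho_{U\mathcal S}(\delta)\ge Uc\cdot\delta+(1-\varepsilon)\frac b2\,c_{Ue,\varepsilon\kappa}(\delta).$$

The cost of the linear term does not depend on the coupling, and these costs cancel in the sum over the design. For small enough cells, the norms $c_{Ue,\varepsilon\kappa}$ within one cell agree up to a factor $1-\varepsilon$. So for every dataset and all $\mu,\nu$ on its two classes,
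$$\sum_j\alpha_jW_{U_j\mathcal S}(\mu,\nu)\ge(1-\varepsilon)^2\,\frac b2\,\mathbb E_uW_{u,\varepsilon\kappa}(\mu,\nu).$$
Since $\varepsilon$ is arbitrary, Proposition 1 and the inequality of Theorem 1 give
$$R(\mathcal S)\ge(\gamma_d-o(1))\,\frac{b\log\kappa}{\mathbb Ew_{\mathcal S}}.\tag{16}$$
Together with $R\le\Theta$ and (15), this proves (ii). It also proves (i) for $\kappa\ge\kappa_0(d)$.

For $\kappa<\kappa_0(d)$, replace the cylinder by an inscribed ball of radius $b/(2d)$. The same design has margin at least $b/(2d)$, while (15) gives $\mathbb E\ell_{\mathcal S}\le C_db$. This completes (i).

Finally, a constant larger than $\gamma_d$ in Theorem 1 would carry over to (16), contradicting $R\le\Theta$ and (15). ∎

*Proof of Theorem 3.* Here $b=2/\kappa$ and $\mathbb Ew_{\mathcal E_\kappa}\to4/\pi$. Let $u_j$ be the minor axis direction of member $j$, so that $\ell_{\mathcal S^j}(\xi)\le b/|\xi\cdot u_j|$.

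With probability at least $1-1/\log N$, a uniform $\xi$ has $|\xi\cdot u_j|\ge1/(N\log N)$ for all $j$. Conditional on this event, $\sum_j\alpha_j/|\xi\cdot u_j|$ has mean at most $(2/\pi+o(1))\log N$. By (1) and $|\bar{\mathcal S}|\ge\frac12\mathbb Ew_{\mathcal E_\kappa}$, we get $R_N\le(1+o(1))\log N/\kappa$. Theorem 2 gives $R_N\le(1+o(1))\log\kappa/\kappa$.

Conversely, take equal weights and equally spaced lines $\mathbb Ru_j$. Then $|\bar{\mathcal S}|\to2/\pi$. Put $\kappa'=\varepsilon\min\{N,\kappa\}$, which is eventually at least 1. If $u$ is within angle $\pi/(2N)$ of $\pm u_j$, then
$$c_{u,\kappa'}(\delta)\le(1+2\varepsilon)|\delta\cdot u_j|+2\kappa'|\delta\cdot u_j^\perp|\le(1+4\varepsilon)\,\kappa\,\rho_{\mathcal S^j}(\delta).\tag{17}$$
By Proposition 1 and Theorem 1, the margin on every dataset is at least
$$\frac{(2/\pi-o(1))\log\kappa'}{(1+4\varepsilon)\kappa}.$$
Divide by $|\bar{\mathcal S}|$ and use that $\varepsilon$ is arbitrary. ∎

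*Proof of Corollary 1.* Take $\kappa'=\varepsilon N$. By the first inequality in (17), an edge $\delta$ parallel to $u_j$ has $c_{u,\kappa'}(\delta)\le(1+2\varepsilon)|\delta|$ for every $u$ within angle $\pi/(2N)$ of $\pm u_j$. Theorem 1, applied to the uniform measures on the two sets, gives the lower bound.

For optimality, take the parity sets with $\delta_j=u_j/(2u_j\cdot\xi)$. They are at distance at least 1. Their $2^N$ points are distinct for generic $\xi$, since any nontrivial linear combination of the $\delta_j$ has a pole as a function of $\xi$. Flipping the $j$-th sign gives a perfect matching with edge length $1/|u_j\cdot\xi|$. Choose $\xi^\perp$ in the middle third of the angle between two consecutive directions. The mean edge length is then $\frac2\pi\log N+O(1)$. ∎
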